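\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathrm{diag}}

\title{Exact ranges of time-averaged susceptibility\\ in mass-action epidemic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At an endemic steady state of a compartmental epidemic model, the susceptible proportion of some subgroup is at most $1/R_0$, where $R_0$ is the basic reproduction number. We determine what replaces this bound for time averages when solutions need not converge. The models are autonomous and of mass-action type, with constant subgroup sizes, a strongly connected network and $R_0>1$. They may have any finite number of compartments, from which all individuals eventually return to the susceptible class. In a single group, once the infection is present, the long-run average susceptible proportion lies strictly between $\sigma(R_0)$ and $1-(\log R_0)/R_0$. Here $\sigma(R_0)$ is the proportion that escapes a Kermack--McKendrick outbreak. Every value in this interval is attained by a periodic solution of some model with the given $R_0$. The optimal upper bound therefore tends to one, rather than zero, as $R_0$ grows. We also find the optimal upper bound for SEIR models with arbitrarily many immune compartments. For two or more subgroups, a vector of averages with entries in $(0,1)$ is attained by a periodic solution of some model with the given $R_0$ if and only if its largest entry exceeds $\sigma(R_0)$. Thus $R_0$ alone guarantees no time-averaged penetration of the disease into any subgroup of a network.
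\end{abstract}

\section{Introduction}

The identity $\bar s=1/R_0$ between the endemic susceptible proportion and the basic reproduction number (BRN) is a basic relation in epidemiology. It is used both to predict the burden of a disease and to estimate $R_0$ from serological data~\cite{AM91,Het00}. Khong and Su~\cite{KS23} extended it to a wide range of group and networked models by writing them as positive feedback systems. They bound the limiting susceptible proportion of at least one subgroup by $1/R_0$, with equality for a single group in the endemic case, and they interpret the BRN as a guaranteed level of penetration by the disease. Convergence is a hypothesis of their theorems.

This hypothesis can fail. The endemic equilibrium of the networked SIRS model is locally stable~\cite{GC26}, but a chain of immune compartments or a fixed immune period can produce sustained oscillations even in one group~\cite{HSD81,TC09,NG25}. Recent SEIRS simulations may be found in~\cite{Mic26}. For an oscillating solution, the natural measure of penetration is the time average of the susceptible proportion $s$. If there is one infectious compartment $I$ and no latency, then $\frac{d}{dt}\log I$ is proportional to $R_0s-1$, so the average over a cycle is still $1/R_0$. One might therefore expect the bound of~\cite{KS23} to hold for time averages in general.

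This paper shows that it does not, and finds the exact replacement within the class of constant-population mass-action models defined in Section~\ref{sec:problem}. For a group model with $R_0>1$, the single value $1/R_0$ is replaced by the open interval
\begin{equation}\label{eq:interval}
\Big(\sigma(R_0),\ 1-\frac{\log R_0}{R_0}\Big),
\end{equation}
where $\sigma(R_0)<1$ solves the final-size equation $-\log\sigma=R_0(1-\sigma)$ of~\cite{KM27}. Every solution that carries the infection has its long-run averages in this interval (Theorem~\ref{thm:bounds}). Every point of the interval is the average over a periodic orbit of some model with BRN $R_0$ (Theorem~\ref{thm:group}). The number of compartments depends on the point. For SEIR models with arbitrarily many immune compartments, we find the optimal upper bound, which is asymptotic to $R_0^{-1/2}$ (Theorem~\ref{thm:seir}).

For networked models the upper bound disappears. Given $R_0>1$ and any number of subgroups greater than one, the vectors of averages attained on periodic orbits with infection are exactly those with all entries in $(0,1)$ and some entry above $\sigma(R_0)$ (Theorem~\ref{thm:net}). In particular, there are models in which all subgroups are almost entirely susceptible on average, and this occurs for an open set of initial conditions (Theorem~\ref{thm:open}).

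To our knowledge, these ranges have not been determined before. Comparisons of the final size with the next-generation matrix, such as~\cite{And11,BBB26}, concern a single outbreak. The closest result on averages is the inequality of Clairambault, Gaubert and Perthame~\cite{CGP07} between Floquet and Perron eigenvalues. On a periodic orbit it controls the \emph{geometric} mean of $s$, which by itself allows the arithmetic mean to be arbitrarily close to one. We adapt their Jensen argument, using the Perron weights of Friedland and Karlin~\cite{FK75}. We then combine it with an inequality in the opposite direction, which limits how far an epidemic can deplete the susceptibles. Our periodic orbits alternate between fast outbreaks and slow recoveries. This decomposition, and the entry--exit rule for the time between outbreaks, were used for other epidemic models in~\cite{LLSY16,JKPS21}. The estimates needed here are proved directly.

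Section~\ref{sec:notation} fixes notation and Section~\ref{sec:problem} states the problem. The bounds are derived in Section~\ref{sec:bounds}. Matching group and networked models are constructed in Sections~\ref{sec:group} and~\ref{sec:net}, and Section~\ref{sec:con} concludes.

\section{Notation and preliminaries}\label{sec:notation}

\subsection{Matrix theory}

Inequalities between vectors or matrices are entrywise, and $x\gg0$ means that every entry is positive. We write $\one$ for the vector of ones, $e_1$ for the first unit vector, $|x|$ for the $\ell_1$ norm and $\rho(\cdot)$ for the spectral radius. Logarithms are natural and act entrywise. A square matrix is Metzler if its off-diagonal entries are nonnegative, and Hurwitz if its eigenvalues have negative real parts. Two standard facts will be used; see~\cite{BP94}.
\begin{itemize}
\item[(F1)] If $A$ is Metzler, then $e^{At}\ge0$ for $t\ge0$. For $c,x\ge0$, the function $c^\top e^{At}x$ is either identically zero or positive for all $t>0$. Both claims follow by expanding $e^{(A+aI)t}$ with $A+aI\ge0$.
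\item[(F2)] An irreducible Metzler matrix has a simple real eigenvalue of largest real part, its Perron root, with positive left and right eigenvectors. The root and the normalised eigenvectors depend smoothly on the matrix.
\end{itemize}

\subsection{Time averages and final sizes}

For a function $f$ on $[0,\infty)$, let $\av f_T:=T^{-1}\int_0^Tf(t)\,dt$. Write $(h*f)(t):=\int_0^th(\tau)f(t-\tau)\,d\tau$. If $h$ is integrable and $f$ is bounded, then Fubini's theorem and dominated convergence give
\begin{equation}\label{eq:conv}
\av{h*f}_T=\av f_T\int_0^\infty h(\tau)\,d\tau+o(1)\qquad(T\to\infty).
\end{equation}

For $R>1$, let $\sigma(R)$ be the root in $(0,1)$ of $-\log s=R(1-s)$, and put
\[
U(R):=1-\frac{\log R}{R}.
\]
Then $\sigma(R)<1/R<U(R)$. The function $\sigma$ is continuous and strictly decreasing, and $\sigma(R)\to0$ and $U(R)\to1$ as $R\to\infty$. By convexity, for $s\in(0,1]$,
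\begin{equation}\label{eq:sigma}
-\log s\le R(1-s)\quad\Longleftrightarrow\quad s\ge\sigma(R).
\end{equation}

\section{Problem formulation}\label{sec:problem}

Consider $N$ subgroups. In subgroup $i$, let $s_i$ be the susceptible proportion. Let the vector $x_i$, of any finite dimension, list the proportions in all other compartments (latent, infectious, immune and so on). The dynamics are
\begin{equation}\label{eq:model}
\dot x_i=A_ix_i+b_iu_i,\qquad u_i=s_i\lambda_i,\qquad \lambda_i=\sum_{k=1}^Nc_{ik}^\top x_k,\qquad s_i=1-\one^\top x_i .
\end{equation}
Here $\lambda_i$ is the force of infection and $u_i$ is the incidence.

\begin{assum}\label{as:comp}
Each $A_i$ is Metzler and Hurwitz with $\one^\top A_i\le0$. Moreover, $b_i\ge0$, $\one^\top b_i=1$ and $c_{ik}\ge0$.
\end{assum}

Thus $\dot s_i=-s_i\lambda_i-\one^\top A_ix_i$. The last term is the flow back to the susceptible class, through loss of immunity or through deaths balanced by births. The state space $\{x:x_i\ge0,\ |x_i|\le1\text{ for all }i\}$ is compact and positively invariant.

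System~\eqref{eq:model} is a feedback interconnection $[G,\Delta]$ of the form studied in~\cite{KS23}, with $A=\diag(A_i)$, $B=\diag(b_i)$, $C=I$, $M_1=I$ and $M_2=[c_{ik}^\top]$. It covers the endemic examples given there, namely SIS, SIRS with vital dynamics, and networked SEIR with vital dynamics. Models without replenishment of susceptibles, in which $s$ converges monotonically, are excluded.

Define
\[
g_{ik}(t):=c_{ik}^\top e^{A_kt}b_k,\qquad K_{ik}:=\int_0^\infty g_{ik}(t)\,dt=-c_{ik}^\top A_k^{-1}b_k .
\]
The BRN is $R_0:=\rho(K)$; see~\cite{DW02,KS23}.

\begin{assum}\label{as:irr}
$K$ is irreducible and $R_0>1$.
\end{assum}

Throughout, a \emph{model} means a system~\eqref{eq:model} satisfying both assumptions, and a \emph{group model} is one with $N=1$. A solution in the state space is called \emph{infected} if $s(0)\gg0$ and $\lambda$ is not identically zero.

An infected solution has $s(t)\gg0$ and $u(t)\gg0$ for all $t>0$. The first claim follows from $\dot s_i\ge-\lambda_is_i$. For the second, note that $M_2e^{At}x(0)$ cannot vanish identically, since then $x(t)=e^{At}x(0)$ by uniqueness, and $\lambda\equiv0$. So by (F1) some $\lambda_k$ is positive on $(0,\infty)$. Positivity spreads to all subgroups because $\lambda_i\ge g_{ik}*u_k$ and $K$ is irreducible.

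Our objective is to find, for given $N$ and $R_0$, the possible long-run values of $\av s_T$ along infected solutions. For a periodic solution, the \emph{mean} of $s$ is its average over a period.

\section{Positive feedback systems}\label{sec:bounds}

\subsection{Two inequalities for the logarithmic average}

Let $P_i(t):=\one^\top e^{A_it}b_i>0$. This is the probability that an individual has not yet returned to the susceptible class at time $t$ after infection. Put
\[
D_i:=\int_0^\infty P_i(t)\,dt,\qquad D:=\diag(D_i),\qquad \tilde K:=DKD^{-1}.
\]
Averaging~\eqref{eq:model} gives $\av{x_i}_T=-A_i^{-1}b_i\av{u_i}_T+O(1/T)$. Consequently,
\begin{equation}\label{eq:balance}
D\av u_T=\one-\av s_T+o(1),\qquad D\av\lambda_T=\tilde K(\one-\av s_T)+o(1).
\end{equation}

The first lemma limits the depletion of the susceptibles. It is an analytic form of the familiar comparison between a server that rejects arrivals while busy and an infinite-server queue.

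\begin{lem}\label{lem:exposure}
For every model there is $\chi\in(0,1)$ such that, along every infected solution, $\log s$ is bounded and
\begin{equation}\label{eq:exposure}
\av{-\log s}_T\le\big((1-\chi)\tilde K+\chi I\big)(\one-\av s_T)+o(1).
\end{equation}
\end{lem}

\begin{proof}
Fix a subgroup and omit its index. Since $\one^\top A\le0$, we have $\one^\top e^{At}\le\one^\top$ for $t\ge0$. Since $A$ is Hurwitz, there is $L$ with $\one^\top e^{At}\le\frac12\one^\top$ for $t\ge L$.

Fix $t$ and set $z(\tau):=\one^\top e^{A(t-\tau)}x(\tau)$ for $0\le\tau\le t$. Then $z(t)=1-s(t)$ and $z'(\tau)=P(t-\tau)s(\tau)\lambda(\tau)$. We always have $z\le1-s$, so $s/(1-z)\le1$. When $t-\tau\ge L$ we have $z\le(1-s)/2$, so
\[
\frac{s}{1-z}\le\frac{2s}{1+s}\le1-\frac{1-s}{2}.
\]
Let $P^L$ equal $P$ on $[L,\infty)$ and zero elsewhere. Integrating $z'/(1-z)$ over $[0,t]$ yields
\[
-\log s(t)\le-\log\big(1-|e^{At}x(0)|\big)+(P*\lambda)(t)-\tfrac12\big(P^L*(\lambda-u)\big)(t).
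\]
The first term on the right is at most $-\log s(0)$ and tends to zero. Hence $\log s$ is bounded.

Restore the index, and let $\chi$ be the least of the numbers $(2D_i)^{-1}\int_0^\infty P_i^L\in(0,\frac12]$. Using~\eqref{eq:conv} and $\lambda_i\ge u_i$, we obtain
\[
\av{-\log s_i}_T\le(1-\chi)D_i\av{\lambda_i}_T+\chi D_i\av{u_i}_T+o(1).
\]
Now apply~\eqref{eq:balance}.
\end{proof}

The second lemma is a version of the geometric-mean inequality of~\cite{CGP07} that does not require periodicity. Let $\pi$ be the entrywise product of the left and right Perron vectors of $K$, normalised so that $|\pi|=1$.

\begin{lem}\label{lem:geo}
Along every infected solution, $\liminf_{T\to\infty}\pi^\top\av{-\log s}_T\ge\log R_0$.
\end{lem}

\begin{proof}
For $L>0$, the matrix $K^L:=[\int_0^Lg_{ik}]$ is irreducible by (F1). Let $R_L$ be its Perron root, with left and right Perron vectors $\ell$ and $z$ satisfying $\ell^\top z=1$. Put
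\[
\pi_i^L:=\ell_iz_i,\qquad \phi_{ik}(\tau):=\frac{g_{ik}(\tau)z_k}{R_Lz_i},\qquad f_i:=\log\frac{u_i}{z_i}.
\]
Then $\sum_k\int_0^L\phi_{ik}=1$ and $\sum_i\pi_i^L\int_0^L\phi_{ik}=\pi_k^L$. For $t\ge t_0:=L+1$, the bound $\lambda_i\ge\sum_kg_{ik}*u_k$ and Jensen's inequality give
\[
f_i(t)\ge\log(R_Ls_i(t))+\sum_k\int_0^L\phi_{ik}(\tau)f_k(t-\tau)\,d\tau .
\]
Multiply by $\pi_i^L$, sum over $i$ and integrate over $[t_0,T]$. This gives
\[
\sum_i\pi_i^L\int_{t_0}^T\log(R_Ls_i)\le\sum_{i,k}\pi_i^L\int_0^L\phi_{ik}(\tau)\Big(\int_{T-\tau}^Tf_k-\int_{t_0-\tau}^{t_0}f_k\Big)d\tau .
\]
Each $f_k$ is bounded above, and is continuous on $[1,t_0]$. So the right side is bounded above uniformly in $T$, and $\liminf_T(\pi^L)^\top\av{-\log s}_T\ge\log R_L$. Let $L\to\infty$, using (F2) and the boundedness of $\log s$.
\end{proof}

If $s(t)\to\bar s$, Lemma~\ref{lem:geo} gives $\min_i\bar s_i\le1/R_0$, which is the bound of~\cite{KS23}.

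\subsection{Strict bounds on time averages}

Let $v$ be the left Perron vector of $\tilde K$ with $|v|=1$. Let $\bar R$ be the largest row sum of $\tilde K$, so that $\bar R\ge R_0$.

\begin{thm}\label{thm:bounds}
Every infected solution of every model satisfies
\[
\liminf_{T\to\infty}v^\top\av s_T>\sigma(R_0),\qquad \limsup_{T\to\infty}\min_i\av{s_i}_T<1-\frac{\log R_0}{\bar R}.
\]
In particular, for a group model,
\[
\sigma(R_0)<\liminf_{T\to\infty}\av s_T\le\limsup_{T\to\infty}\av s_T<U(R_0).
\]
\end{thm}

\begin{proof}
Put $R_\chi:=(1-\chi)R_0+\chi\in(1,R_0)$. Jensen's inequality and~\eqref{eq:exposure} give
\[
-\log(v^\top\av s_T)\le v^\top\av{-\log s}_T\le R_\chi(1-v^\top\av s_T)+o(1).
\]
By~\eqref{eq:sigma}, every limit point of $v^\top\av s_T$ is at least $\sigma(R_\chi)$, which exceeds $\sigma(R_0)$.

Next, Lemmas~\ref{lem:exposure} and~\ref{lem:geo} together give
\[
\log R_0\le\big((1-\chi)\bar R+\chi\big)\liminf_{T\to\infty}\max_i\big(1-\av{s_i}_T\big).
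\]
The first factor on the right is less than $\bar R$, which proves the second bound. For $N=1$ we have $v=1$ and $\bar R=R_0$.
\end{proof}

\section{Group epidemic models}\label{sec:group}

This section shows that the interval~\eqref{eq:interval} cannot be reduced. Fix $R>1$ and write $\sigma=\sigma(R)$.

\subsection{Staged models with recurrent outbreaks}

Take $n\ge2$ infection stages $y_k$ and $M\ge2$ immune stages $w_k$, with parameters $p\in[0,1)$, $\alpha\in(0,1]$ and $\eps>0$. The state is $x=(y,w)$, and
\begin{equation}\label{eq:staged}
\begin{aligned}
\dot y_1&=s\lambda-y_1/\eps, & \dot w_1&=\alpha y_n/\eps-Mw_1,\\
\dot y_k&=(y_{k-1}-y_k)/\eps\quad(1<k<n),\qquad & \dot w_k&=M(w_{k-1}-w_k)\quad(1<k\le M),\\
\dot y_n&=(y_{n-1}-\alpha y_n)/\eps, & \lambda&=R\big(py_{n-1}+(1-p)\alpha y_n\big)/\eps ,
\end{aligned}
\end{equation}
where $s=1-|y|-|w|$. This is a group model with BRN $R$: the last two infection stages contribute $Rp$ and $R(1-p)$. The immune period has an Erlang distribution with mean $1$ and variance $1/M$.

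Write the $y$-equations as $\eps\dot y=F(s)y$. For $s>0$, the Metzler matrix $F(s)$ is irreducible. Solving for its positive eigenvector shows that its Perron root $r(s)$ is the unique solution $r>-\alpha$ of
\begin{equation}\label{eq:char}
(1+r)^{n-1}=Rs\Big(p+\frac{(1-p)\alpha}{\alpha+r}\Big).
\end{equation}
Hence $r$ is strictly increasing in $s$, and $r(1/R)=0$. Define
\begin{equation}\label{eq:mu}
\theta(\alpha):=-\frac{r(\sigma)}{r(1)}>0,\qquad \mu(\alpha):=1-\frac{1-\sigma}{1+\theta(\alpha)} .
\end{equation}
These are continuous in $\alpha$ and do not depend on $M$ or $\eps$.

The idea is as follows. An outbreak takes $s$ from about $1$ to about $\sigma$. For one unit of time the infection then decays at rate $|r(\sigma)|/\eps$. When immunity expires, $s$ returns to about $1$, and the infection needs a further time $\theta$ to recover. The average of $s$ over such a cycle is $\mu$.

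To make this precise, put $V:=R\big(y_1+\dots+y_{n-1}+(1-p)y_n\big)$. From~\eqref{eq:staged},
\begin{equation}\label{eq:V}
\dot V=(Rs-1)\lambda,\qquad \dot s=-s\lambda+Mw_M .
\end{equation}
For $\delta>0$, consider the compact convex set
\[
\Sigma:=\{(y,w)\ge0:\ V=\eps^2,\ |w|\le\delta\}.
\]

\begin{prop}\label{prop:return}
Fix $n\ge2$, $p\in[0,1)$, $\alpha_0\in(0,1]$ and $\eta>0$, and let $T_*:=2+\max_{[\alpha_0,1]}\theta$. There exist $\delta$, $M$ and $\eps<1$ such that $s>0$ on $\Sigma$ and the following holds. For every $\alpha\in[\alpha_0,1]$ and every $x(0)\in\Sigma$, there is $T_1\in(1,T_*)$ with
\begin{itemize}
\item[(i)] $V<\eps^2$ on $[\sqrt\eps,T_1)$, $V(T_1)=\eps^2$ and $\dot V(T_1)>0$;
\item[(ii)] $x(T_1)$ in the relative interior of $\Sigma$;
\item[(iii)] $|\av s_{T_1}-\mu(\alpha)|<\eta$.
\end{itemize}
\end{prop}

\begin{proof}
Let $\psi(s):=Rs-\log s$. This function is strictly convex, with its minimum at $1/R$. For $s\in(1/R,1]$, let $\Phi(s)<1/R$ solve $\psi(\Phi(s))=\psi(s)$. Then $\Phi$ is continuous and decreasing, and $\Phi(1)=\sigma$. Fix $s_+\in(1/R,1)$ and put $s_-:=\Phi(s_+)\in(\sigma,1/R)$. Let $\theta_0:=\min_{[\alpha_0,1]}\theta$, and fix $0<\tau<\frac12\min\{1,\theta_0,\eta\}$.

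\medskip\noindent\emph{Step 1: choice of $\delta$ and $M$.}
Take $\delta<1-s_+$. Write the $w$-equations as $\dot w=Qw+(\alpha y_n/\eps)e_1$. Given $w(0)\ge0$ with $|w(0)|\le\delta$, put $s_0:=1-|w(0)|$ and
\[
w^\circ(t):=e^{Qt}\big(w(0)+(s_0-\Phi(s_0))e_1\big),\qquad s^\circ:=1-|w^\circ|,\qquad h^\circ(t):=\int_0^tr(s^\circ).
\]
Let $P_M(t):=|e^{Qt}e_1|$ be the survival function of the immune period. Starting from a later stage can only shorten that period. Hence
\[
\big(1-\delta-\Phi(1-\delta)\big)P_M(t)\le|w^\circ(t)|\le(1-\sigma)P_M(t).
\]
By Chebyshev's inequality, $1-P_M(t)$ for $t<1$ and $P_M(t)$ for $t>1$ are at most $1/(M(t-1)^2)$.

Let $s^*$ equal $\sigma$ on $[0,1)$ and $1$ afterwards. It follows that $s^\circ\in[\sigma,1]$, and that $s^\circ\to s^*$ as $\delta\to0$ and $M\to\infty$. The convergence holds in $L^1[0,T_*]$ and uniformly on $[0,\frac12]$, and it is uniform in $w(0)$. For the limit,
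\[
\int_0^tr(s^*)=r(1)\max\{-\theta t,\ t-1-\theta\},\qquad \av{s^*}_t=1-\frac{1-\sigma}{t}\quad(t\ge1).
\]
Also $|w^\circ(t)|\le4/(M\theta_0^2)$ for $t\ge1+\theta-\tau$. We may therefore choose $\delta$ small and then $M$ large so that, for all admissible $w(0)$ and $\alpha$,
\begin{itemize}
\item[(a)] $s^\circ<s_-$ on $[0,\frac12]$;
\item[(b)] $h^\circ<0$ on $[\frac12,1+\theta-\tau]$, and $h^\circ>0$ on $[1+\theta+\tau,T_*]$;
\item[(c)] $|w^\circ(t)|<\delta$ and $|\av{s^\circ}_t-\mu(\alpha)|<\eta$ whenever $|t-1-\theta|\le\tau$.
\end{itemize}
By compactness, these inequalities hold with a uniform margin.

From now on $\delta$ and $M$ are fixed and $\eps\to0$. All estimates are uniform in $\alpha\in[\alpha_0,1]$, $x(0)\in\Sigma$ and $t\in[0,T_*]$. Note that $s(0)=s_0-O(\eps^2)>0$.

\medskip\noindent\emph{Step 2: a priori estimates.}
By~\eqref{eq:V},
\[
\frac{d}{dt}\big(V+\psi(s)\big)=(R-1/s)Mw_M\le RM .
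\]
So $\psi(s)$ is bounded above, and $s$ is bounded below by a positive constant independent of $\eps$. The derivative above is then $O(1)$, and
\begin{equation}\label{eq:first}
V+\psi(s)=\psi(s_0)+O(\sqrt\eps)\quad\text{on }[0,\sqrt\eps].
\end{equation}
Equation~\eqref{eq:V} also gives $\int_0^{T_*}s\lambda\le1+MT_*$. Integrating the equations for $y_1,\dots,y_n$ in turn, we obtain
\begin{equation}\label{eq:intV}
\int_0^{T_*}V\,dt=O(\eps).
\end{equation}
Since $\dot s\le M$ and $0\le s\le1$, we have $\int_0^{T_*}|\dot s|\le1+2MT_*$.

Let $\ell(s)$ be the normalised left Perron vector of $F(s)$. By (F2) and the lower bound on $s$, the ratio $\ell(s)^\top y/V$ lies between two positive constants, and
\[
\frac{d}{dt}\log\big(\ell(s)^\top y\big)=\frac{r(s)}{\eps}+O(|\dot s|).
\]
Therefore
\begin{equation}\label{eq:growth}
\log\frac{V(t')}{V(t)}=\frac1\eps\int_t^{t'}r(s)+O(1),\qquad0\le t\le t'\le T_* .
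\end{equation}

\medskip\noindent\emph{Step 3: the outbreak.}
We claim that $s\le s_-$ at some time in $[0,\sqrt\eps/2]$. Suppose not. At the times in this interval when $s\in[s_-,s_+]$, equation~\eqref{eq:first} gives
\[
V\ge\psi(1-\delta)-\psi(s_+)-o(1),
\]
which is bounded away from zero. By~\eqref{eq:intV}, these times have total length $O(\eps)$. At all other times in the interval, $r(s)\ge r(s_+)>0$. So~\eqref{eq:growth} gives
\[
\log V(\sqrt\eps/2)\ge2\log\eps+\frac{r(s_+)}{2\sqrt\eps}-O(1)\to\infty .
\]
This contradicts $V\le R$ and proves the claim.

Since $\dot s\le M$, it follows that $s\le s_-+M\sqrt\eps$ on $[\sqrt\eps/2,\sqrt\eps]$. As $r(s_-)<0$, equation~\eqref{eq:growth} yields
\begin{equation}\label{eq:small}
V(\sqrt\eps)=O\big(e^{-c_0/\sqrt\eps}\big)
\end{equation}
for some $c_0>0$. Now~\eqref{eq:first} and $s(\sqrt\eps)<1/R$ imply $s(\sqrt\eps)=\Phi(s_0)+o(1)$. The variables $w_2,\dots,w_M$ have changed by $O(\sqrt\eps)$, and $w_1$ is determined by $|w|=1-s-|y|$. Hence $w(\sqrt\eps)=w^\circ(0)+o(1)$.

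\medskip\noindent\emph{Step 4: the return.}
Let $T_1$ be the first time in $[\sqrt\eps,T_*]$ at which $V=\eps^2$, and let $T_1:=T_*$ if there is none. On $[\sqrt\eps,T_1]$ the inflow $\alpha y_n/\eps$ is $O(\eps)$. So on this interval
\begin{equation}\label{eq:track}
w=w^\circ+o(1),\qquad s=s^\circ+o(1).
\end{equation}
By (a), $r(s)<0$ on $[\sqrt\eps,\min\{T_1,\frac12\}]$. Then~\eqref{eq:growth} and~\eqref{eq:small} give $V<\eps^2$ throughout that interval, so $T_1>\frac12$.

Applying~\eqref{eq:growth} on $[0,T_1]$ and using~\eqref{eq:track}, we get
\[
\eps\log\big(V(T_1)/\eps^2\big)=h^\circ(T_1)+o(1).
\]
The left side is at most zero, so (b) gives $T_1<1+\theta+\tau<T_*$. Thus $V(T_1)=\eps^2$ and the left side vanishes. Using (b) again, $T_1>1+\theta-\tau>1$.

Now (c) and~\eqref{eq:track} give (iii) and $|w(T_1)|<\delta$. Irreducibility of $F(s)$ gives $y(t)\gg0$ for $t>0$, and hence $w(t)\gg0$. This proves (ii). Finally, $s(T_1)\ge1-\delta-O(\eps^2)>1/R$, so $\dot V(T_1)>0$ by~\eqref{eq:V}.
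\end{proof}

\begin{rem}\label{rem:robust}
By (i), $T_1$ is the first time after $\sqrt\eps$ at which $V=\eps^2$, and the crossing is transversal. Hence $T_1$ depends continuously on the curve $x(\cdot)\in C^1[0,T_*]$. Since $\Sigma\times[\alpha_0,1]$ is compact, (i)--(iii) remain true for every curve within some fixed $C^1$ distance of one of the solutions above.
\end{rem}

\subsection{The exact range}

\begin{thm}\label{thm:group}
Let $R>1$. A number $m$ is the mean of $s$ along a periodic infected solution of some group model with BRN $R$ if and only if
\[
\sigma(R)<m<1-\frac{\log R}{R}.
\]
Given such an $m$ and any $\eta'>0$, the model can be taken of the form~\eqref{eq:staged}, with a nonconstant periodic orbit of mean $m$ such that every solution starting near the orbit satisfies $\limsup_{T\to\infty}|\av s_T-m|\le\eta'$.
\end{thm}

\begin{proof}
Necessity is part of Theorem~\ref{thm:bounds}. For sufficiency, fix $p\in(1/R,1)$.

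When $\alpha=1$, equation~\eqref{eq:char} shows that $Rs$ lies between $(1+r)^{n-1}$ and $(1+r)^n$. So $nr(s)\to\log(Rs)$ as $n\to\infty$, and
\[
1+\theta(1)\to\frac{-\log\sigma}{\log R}=\frac{R(1-\sigma)}{\log R},\qquad \mu(1)\to U(R).
\]
Fix $n\ge3$ with $\mu(1)>m$. For every $\alpha$ we have $r(\sigma)>-\alpha$ and $(1+r(1))^{n-1}\ge Rp>1$. Hence $\theta(\alpha)\to0$ and $\mu(\alpha)\to\sigma$ as $\alpha\to0$. Choose $\alpha_0$ and $0<\eta\le\eta'/2$ such that
\begin{equation}\label{eq:ends}
\mu(\alpha_0)+\eta<m<\mu(1)-\eta,
\end{equation}
and apply Proposition~\ref{prop:return}.

Let $\Pi$ be the projection of the real line onto $[\alpha_0,1]$. The map
\[
(x(0),\alpha)\longmapsto\big(x(T_1),\ \Pi(\alpha+m-\av s_{T_1})\big)
\]
is continuous and sends $\Sigma\times[\alpha_0,1]$ into itself. By Brouwer's theorem it has a fixed point. The corresponding solution is periodic, and it is nonconstant by (i). If $\av s_{T_1}<m$, the fixed-point equation forces $\alpha=1$, which contradicts (iii) and~\eqref{eq:ends}. If $\av s_{T_1}>m$, it forces $\alpha=\alpha_0$, which is impossible for the same reason. So the mean equals $m$, and $|m-\mu(\alpha)|<\eta$.

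The orbit crosses $\Sigma$ transversally at a relative interior point. Hence every solution starting near the orbit meets $\Sigma$. From then on it consists of successive excursions from $\Sigma$ to $\Sigma$, with lengths in $(1,T_*)$. On each of them the average of $s$ is within $\eta$ of $\mu(\alpha)$, and so within $\eta'$ of $m$.
\end{proof}

\begin{rem}
By~\eqref{eq:balance}, the mean incidence on a periodic orbit is $(1-m)/D_1$. At the endemic equilibrium of the same model it is $(1-1/R)/D_1$. The ratio of the two therefore ranges over exactly the interval
\[
\Big(\frac{\log R}{R-1},\ \frac{R(1-\sigma)}{R-1}\Big).
\]
The right endpoint is less than $2$, because $R=-\log\sigma/(1-\sigma)>2/(1+\sigma)$. Thus oscillations in a group model never double the mean incidence, but they can reduce it by a factor that is unbounded in $R$.
\end{rem}

\subsection{SEIR models}

Our construction uses many latent stages to approach $U(R)$. One latent stage is already enough to change the order of the bound. Call a group model an \emph{SEIR model} if it has compartments $E$ and $I$ with $\lambda=\beta I$ and
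\[
\dot E=\beta sI-a_1E,\qquad \dot I=a_2E-a_3I ,
\]
where all four constants are positive. The other compartments are arbitrary, subject to Assumption~\ref{as:comp}. This allows vital dynamics and any finite system of immune compartments. The BRN is $\beta a_2/(a_1a_3)$. Put
\[
U_2(R):=\frac{1+\sqrt\sigma}{\sqrt R}-\sqrt\sigma=\frac1R+\Big(1-\frac1{\sqrt R}\Big)\Big(\frac1{\sqrt R}-\sqrt\sigma\Big)>\frac1R .
\]

\begin{thm}\label{thm:seir}
Every infected solution of an SEIR model with BRN $R>1$ satisfies $\limsup_{T\to\infty}\av s_T<U_2(R)$. Every $m\in(1/R,U_2(R))$ is the mean of $s$ along a periodic infected solution of some SEIR model with BRN $R$.
\end{thm}

\begin{proof}
For $t>0$, the inequality of arithmetic and geometric means gives
\[
\frac{d}{dt}\Big(\frac{\log E}{a_1}+\frac{\log I}{a_3}\Big)=\frac{\beta sI}{a_1E}+\frac{a_2E}{a_3I}-2\ge2\big(\sqrt{Rs}-1\big).
\]
Since $E,I\le1$, it follows that $\limsup_T\av{\sqrt s}_T\le R^{-1/2}$.

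The function $f(z):=-2\log z-R(1-z^2)$ vanishes at $z_0:=\sqrt\sigma$ and at $1$, and $f'(z_0)=2(R\sigma-1)/z_0<0$. Its quadratic Hermite interpolant at the nodes $z_0,z_0,1$ is therefore $k(z-z_0)(z-1)$ with $k>0$. The interpolation error is $f'''(\xi)(z-z_0)^2(z-1)/6$ for some $\xi>0$. This is nonnegative on $(0,1]$ because $f'''<0$. Taking $z=\sqrt s$, we obtain
\[
k\big(s-(1+z_0)\sqrt s+z_0\big)\le-\log s-R(1-s).
\]
By Lemma~\ref{lem:exposure}, the average of the right side is at most $-\chi(R-1)(1-\av s_T)+o(1)$. The upper limit of this quantity is negative by Theorem~\ref{thm:bounds}. Hence
\[
\limsup_{T\to\infty}\av s_T<(1+z_0)R^{-1/2}-z_0=U_2(R).
\]

For the second claim, take $n=2$ and $p=0$ in~\eqref{eq:staged}. This is an SEIR model, and~\eqref{eq:char} reads $(1+r)(1+r/\alpha)=Rs$. At $\alpha=1$ we get $r(s)=\sqrt{Rs}-1$, and so $\mu(1)=U_2(R)$. As $\alpha\to0$ we get $r(s)/\alpha\to Rs-1$, and so $\mu(\alpha)\to1/R$. Thus~\eqref{eq:ends} can be arranged, and the fixed-point argument of Theorem~\ref{thm:group} applies.
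\end{proof}

\begin{exmp}
The table compares the steady-state value with the optimal bounds on time averages.
\begin{center}
\begin{tabular}{c|cccc}
$R_0$ & infimum $\sigma$ & steady state $1/R_0$ & SEIR supremum $U_2$ & supremum $U$\\ \hline
$2$ & $0.203$ & $0.500$ & $0.575$ & $0.653$\\
$4$ & $0.020$ & $0.250$ & $0.430$ & $0.653$\\
$10$ & $4.5\times10^{-5}$ & $0.100$ & $0.312$ & $0.770$
\end{tabular}
\end{center}
Over all group models, the guaranteed average penetration $1-U(R_0)$ is largest at $R_0=e$, where it equals $1/e$.
\end{exmp}

\section{Networked epidemic models}\label{sec:net}

If $\tilde K$ has equal row sums, then $\bar R=R_0$, and Theorem~\ref{thm:bounds} bounds the smallest average by $U(R_0)$. We now show that in general only the lower bound survives.

\subsection{The exact range}

\begin{thm}\label{thm:net}
Let $N\ge2$ and $R>1$. A vector $m$ is the mean of $s$ along a periodic infected solution of some model with $N$ subgroups and BRN $R$ if and only if
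\[
m\in(0,1)^N\quad\text{and}\quad\max_im_i>\sigma(R).
\]
The solution can be taken nonconstant, and the network can be taken to be a star, with self-loops, whose leaves are SIRS subgroups.
\end{thm}

\begin{proof}
An infected solution has $0<s_i(t)<1$ for $t>0$, so necessity follows from Theorem~\ref{thm:bounds}. For sufficiency, the centre of the star will behave like a group model with a different BRN $R'$. Part of its transmission will pass through the leaves, in such a way that the BRN of the network is $R$.

\medskip\noindent\emph{Step 1: choice of gains.}
We claim that, after relabelling the subgroups, there are $R'>1$, numbers $\nu_2,\dots,\nu_N\in(0,1]$ and a vector $q\gg0$ with $|q|=1$ such that $\sigma(R')<m_1<U(R')$ and
\begin{equation}\label{eq:gain}
\frac{R}{R'}=\sum_{i=1}^Nq_ih_i,\qquad h_1:=1,\qquad h_i:=\frac{\nu_i}{\nu_i+m_iR-1}>0\quad(i\ge2).
\end{equation}
Such a $q$ exists whenever $R/R'$ lies strictly between $h_1$ and $h_2$. Unless stated otherwise take $\nu_i=1$, so that $h_i=1/(m_iR)$. There are three cases.
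\begin{itemize}
\item Some entry exceeds $1/R$. Call it $m_2$. Choose $R'>R$ so large that $\sigma(R')<m_1<U(R')$. Then choose $\nu_2$ so small that $h_2<R/R'<1$.
\item All entries equal $1/R$. Take $R'=R$ and any $q$.
\item Otherwise, label the subgroups so that $m_1=\max_im_i\le1/R$ and $m_2<1/R$. Then $h_2>1$ and $\sigma(R)<m_1<U(R)$. Take $R'$ slightly smaller than $R$.
\end{itemize}

\medskip\noindent\emph{Step 2: the network.}
Carry out the choices in the proof of Theorem~\ref{thm:group} with $R'$ and $m_1$ in place of $R$ and $m$. This gives a family~\eqref{eq:staged}, indexed by $\alpha\in[\alpha_0,1]$, that satisfies~\eqref{eq:ends} and the conclusions of Proposition~\ref{prop:return}. Write it as $\dot x=Ax+bs\,c^\top x$, where $A$ and $c$ depend on $\alpha$. Since $n\ge3$, we have $c^\top b=0$. Put
\[
a:=\max\{1/\eps,M\},\qquad \tilde c^\top:=c^\top(A+aI)\ge0,\qquad \gamma_i:=a/\nu_i\ge a .
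\]
Subgroup $1$ has state $x$. Each subgroup $i\ge2$ has an infectious compartment $I_i$ and an immune compartment $J_i$. For parameters $\kappa>0$ and $\omega_i>0$, the model is
\begin{equation}\label{eq:star}
\begin{aligned}
\dot x&=Ax+bs_1\lambda_1, & \lambda_1&=q_1c^\top x+\kappa^{-1}\sum_{i\ge2}q_iI_i,\\
\dot I_i&=s_i\lambda_i-\gamma_iI_i,\qquad \dot J_i=\gamma_iI_i-\kappa\omega_iJ_i,\qquad & \lambda_i&=m_i^{-1}\big((\gamma_i-a)I_i+\kappa\tilde c^\top x\big).
\end{aligned}
\end{equation}
Assumption~\ref{as:comp} holds. Since $-\tilde c^\top A^{-1}b=aR'$, the entries of $K$ are
\[
K_{11}=q_1R',\qquad K_{1i}=\frac{q_i}{\kappa\gamma_i},\qquad K_{i1}=\frac{\kappa aR'}{m_i},\qquad K_{ii}=\frac{1-\nu_i}{m_i}<R\qquad(i\ge2),
\]
and all others are zero. In particular, $K$ is irreducible.

Define $z\gg0$ by $z_1=1$ and $z_i=K_{i1}/(R-K_{ii})$. Then $(Kz)_i=Rz_i$ for $i\ge2$, and $(Kz)_1=R'\sum_iq_ih_i=R$ by~\eqref{eq:gain}. So the BRN is exactly $R$, for all $\alpha$, $\kappa$ and $\omega_i$.

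\medskip\noindent\emph{Step 3: a regular perturbation.}
For $i\ge2$, introduce
\[
\zeta_i:=I_i/\kappa,\qquad d_i:=\zeta_i-c^\top x,\qquad j_i:=J_i-(1-m_i),
\]
so that $s_i=m_i-j_i-\kappa\zeta_i$. Because $c^\top b=0$, we have $\frac{d}{dt}c^\top x=\tilde c^\top x-ac^\top x$. Hence~\eqref{eq:star} becomes
\begin{equation}\label{eq:scaled}
\begin{aligned}
\dot x&=Ax+bs_1\Big(c^\top x+\sum_{i\ge2}q_id_i\Big),\\
\dot d_i&=-ad_i-m_i^{-1}(j_i+\kappa\zeta_i)\big((\gamma_i-a)\zeta_i+\tilde c^\top x\big),\\
\tfrac{d}{dt}j_i&=\kappa(\gamma_i\zeta_i-\omega_iJ_i).
\end{aligned}
\end{equation}
The right side is polynomial in $(x,d,j)$ and $(\alpha,\kappa,\omega)$. For $\kappa=0$, the subspace $d=j=0$ is invariant, and on it $x$ follows the group model.

For the group model, the numbers $\gamma_i\av{c^\top x}_{T_1}/(1-m_i)$ range over a compact subset of $(0,\infty)$ as $i\ge2$ and $(x(0),\alpha)\in\Sigma\times[\alpha_0,1]$ vary. Let $\Omega\subset(0,\infty)$ be a compact interval containing this subset in its interior.

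For small $\varrho>0$, set $\kappa:=\varrho^3$ and consider the compact convex set of data
\begin{equation}\label{eq:data}
x(0)\in\Sigma,\qquad \alpha\in[\alpha_0,1],\qquad |d_i(0)|\le\varrho,\qquad |j_i(0)|\le\varrho^2,\qquad \omega_i\in\Omega .
\end{equation}
As $\varrho\to0$, the solution of~\eqref{eq:scaled} converges in $C^1[0,T_*]$ to the solution with $\kappa=0$ and $d=j=0$, uniformly over these data. By Remark~\ref{rem:robust}, for small $\varrho$ the component $x$ has a return time $T_1$ that is continuous in the data and satisfies (i)--(iii), with $s_1$ in place of $s$. All variables remain bounded, so~\eqref{eq:scaled} gives
\begin{equation}\label{eq:est}
j_i(t)=j_i(0)+O(\varrho^3),\qquad s_i(t)=m_i-j_i(0)+O(\varrho^3),\qquad d_i(T_1)=e^{-aT_1}d_i(0)+O(\varrho^2).
\end{equation}

\medskip\noindent\emph{Step 4: the periodic orbit.}
Map the data~\eqref{eq:data} to new data by
\begin{gather*}
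x(0)\mapsto x(T_1),\qquad \alpha\mapsto\Pi(\alpha+m_1-\av{s_1}_{T_1}),\qquad d_i(0)\mapsto d_i(T_1),\\
j_i(0)\mapsto j_i(0)+\av{s_i}_{T_1}-m_i,\qquad \omega_i\mapsto\gamma_i\av{\zeta_i}_{T_1}/\av{J_i}_{T_1}.
\end{gather*}
For small $\varrho$ this is a continuous map of the set~\eqref{eq:data} into itself. Indeed, $x(T_1)\in\Sigma$ by (ii). By~\eqref{eq:est} and $aT_1>1$, we have $|d_i(T_1)|\le\varrho/e+O(\varrho^2)<\varrho$, and the image of $j_i(0)$ is $O(\varrho^3)$. The image of $\omega_i$ lies in $\Omega$ by the choice of $\Omega$.

Brouwer's theorem gives a fixed point. The equation for $\omega_i$ says that $j_i(T_1)=j_i(0)$, so the solution is periodic. It is nonconstant by (i). The equation for $j_i(0)$ says that $s_i$ has mean $m_i$ for $i\ge2$. The equation for $\alpha$ shows, as in Theorem~\ref{thm:group}, that $s_1$ has mean $m_1$.

It remains to check that the orbit lies in the state space. The return points of the group model form a compact set on which $c^\top x>0$. The point $x(0)=x(T_1)$ approaches this set as $\varrho\to0$. Hence $I_i(0)=\kappa(c^\top x(0)+d_i(0))>0$ for small $\varrho$. Also $J_i(0)>0$ and $s_i(0)>0$, since $m_i\in(0,1)$. So the orbit is an infected solution of~\eqref{eq:star}.
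\end{proof}

\subsection{Vanishing penetration on an open set}

The loss of penetration is not confined to a single orbit.

\begin{thm}\label{thm:open}
Let $N\ge2$, $R>1$ and $\eta>0$. There is a model with $N$ subgroups and BRN $R$, and a nonempty open set of initial states, from each of which the solution is infected and satisfies
\[
\liminf_{T\to\infty}\av{s_i}_T\ge1-\eta\qquad\text{for all }i .
\]
\end{thm}

\begin{proof}
Choose $R'>R$ with $U(R')>1-\eta/2$. As in Theorem~\ref{thm:group}, choose $p$ and $n\ge3$ so that the model~\eqref{eq:staged} with BRN $R'$ has $\mu(1)>1-\eta/2$. Apply Proposition~\ref{prop:return} with $\alpha_0=1$ and tolerance $\eta/2$.

Form the network~\eqref{eq:star} with $m_i=1$ for $i\ge2$ and with the compartments $J_i$ removed, so that the leaves are SIS subgroups. Choose $\nu$ and $q$ to satisfy~\eqref{eq:gain}, as in the first case of Step 1. The calculation of $K$ is unchanged, so the BRN is $R$. The first two equations of~\eqref{eq:scaled} hold with $j_i=0$.

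Take $\kappa=\varrho^3$ with $\varrho$ small. By the estimates of Steps 3 and 4, the map $(x(0),d(0))\mapsto(x(T_1),d(T_1))$ sends $\Sigma\times[-\varrho,\varrho]^{N-1}$ into its relative interior. On every such excursion, $\av{s_1}_{T_1}>1-\eta$, and $s_i=1-O(\varrho^3)>1-\eta$ for $i\ge2$.

This map has a fixed point. As in Step 4, it lies in the interior of the state space. The flow is transversal there, so every solution starting in a small neighbourhood of this point enters $\Sigma\times[-\varrho,\varrho]^{N-1}$. Thereafter it consists of the excursions just described, whose lengths lie in $(1,T_*)$.
\end{proof}

\section{Conclusion}\label{sec:con}

For the models of Section~\ref{sec:problem}, we determined how far the steady-state bounds of Khong and Su extend to time averages. In a group model, the value $1/R_0$ becomes the interval between $\sigma(R_0)$ and $1-(\log R_0)/R_0$, and every point of it occurs. In a networked model, the only restriction that $R_0$ places on the means of periodic infected solutions is that one of them exceeds $\sigma(R_0)$. Some hypothesis beyond the value of the BRN, such as convergence, is therefore needed to read $1/R_0$ as a level of long-run penetration.

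The constructions use widely separated rates and many immune stages. Their prevalence is exponentially small between outbreaks, so they should not be read as predictions for finite populations. We have also not shown that the periodic orbits are asymptotically stable. Further questions include the exact range for a fixed number of immune compartments, and the optimal upper bound for undirected networks in which the disease progresses identically in every subgroup.

\end{document}
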